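\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\calL}{\mathcal{L}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\LFD}{\mathcal{L}_{\mathrm{FD}}}
\newcommand{\TL}{T_{\mathrm{L}}}
\newcommand{\TR}{T_{\mathrm{R}}}
\newcommand{\pieq}{\pi_{\mathrm{eq}}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmO}{\mathrm{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Control variates and a lower bound on the thermal conductivity\\ of anharmonic chains}
\author{Claude}
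\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the thermal conductivity of an anharmonic chain with free ends, placed between two Langevin thermostats, is bounded from below by an explicit positive constant independent of its length. The bulk dynamics is Hamiltonian and the anharmonicity is arbitrary, so the result covers Fermi--Pasta--Ulam chains at any temperature. It holds both for the Green--Kubo conductivity and for the linear response of the steady state. The proof uses a control variate, built from the total momentum and the total length, whose effect on the variance of the heat flux can be computed exactly. For arbitrary temperature differences we bound the flux from below in terms of two static variances, and deduce that it is at least of order $N^{-2}$ for $N$ particles when the anharmonic forces are bounded. The masses and bonds may vary along the chain, and in this class we show that the Fourier scaling of the first bound is optimal.
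\end{abstract}

\section{Introduction}

Chains of oscillators are the basic model on which one tries to derive the laws of heat conduction from mechanics~\cite{BLR,Dhar,LLP}. A line of $N$ particles interacts through a nearest-neighbor potential~$v$, and the two end particles are coupled to thermostats at temperatures $\TL>\TR$. The stationary heat flux $J$ defines the effective conductivity
\begin{equation}
\label{eq:kappa intro}
\frac{(N-1)\,J}{\TL-\TR}.
\end{equation}
The central question is how this quantity depends on $N$. Fourier's law corresponds to a finite positive limit. For the Fermi--Pasta--Ulam (FPU) potential
\begin{equation}
\label{eq:fpu}
v(r)=\frac a2r^2+\frac b3r^3+\frac c4r^4,\qquad c>0,
\end{equation}
physical arguments and simulations predict that it grows like a power of $N$~\cite{Spohn,LLP}.

Little of this is proved. The scaling is known for ordered harmonic chains and for some disordered ones~\cite{RLL,CL,AH}. Bounds uniform in the size are available for anharmonic systems when noise is added in the bulk~\cite{BBO,BLLO,BO}. Without such noise, the theory gives existence, uniqueness and exponential mixing of the steady state at fixed $N$~\cite{EPR1,RBT,Carmona,CEHR}, as well as the strict positivity of the flux~\cite{EPR2}. These arguments propagate the effect of the thermostats from one site to the next and give no useful dependence on $N$. The quantitative relaxation estimates of~\cite{Menegaki,Lu} require the anharmonicity to vanish like a power of $1/N$. For the FPU chain we know of no earlier lower bound on the flux which is polynomial in $1/N$, even in linear response.

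Our starting point is the work of Roussel and Stoltz~\cite{RS} on variance reduction. They replace the heat flux $R$ of a chain with free ends by $R+\calL\Phi$, where $\calL$ is the generator and $\Phi$ solves a Poisson equation for a fitted harmonic chain, and they study the new variance perturbatively. They also point out that at equilibrium the asymptotic variance of $R$ is the conductivity, up to a known factor. Since a variance cannot become negative, any control variate which removes a known amount of variance proves a lower bound on the conductivity. The difficulty is to know this amount for a dynamics whose long time behavior is not understood.

We exhibit a control variate for which the amount is given by an exact formula, whatever the potential. For particles of mass $m$, a friction $\gamma$ and a temperature $T$, it shows that the conductivity satisfies
\begin{equation}
\label{eq:main intro}
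\forall N\geqslant2,\qquad \kappa_N\geqslant\frac{\gamma\hat\Omega}{2(\gamma^2+m\hat\Omega)},\qquad \hat\Omega=\frac{T}{\Var_{\rm eq}(r_1)},
\end{equation}
where $\Var_{\rm eq}(r_1)$ is the equilibrium variance of the length of one bond. Such a chain therefore conducts at least as well as Fourier's law requires. Theorem~\ref{th:eq} proves~\eqref{eq:main intro} for the Green--Kubo conductivity. Theorem~\ref{th:neq} proves it for the limit of~\eqref{eq:kappa intro} at small temperature differences, as a consequence of an inequality valid at all temperatures. Theorem~\ref{th:bounded} gives $J\geqslant cN^{-2}$ at any fixed $\TL>\TR$ when the anharmonic forces are bounded. All these results allow inhomogeneous chains, and Theorem~\ref{th:optimal} provides such a chain with bounded conductivity. We do not prove the divergence of $\kappa_N$ expected for homogeneous FPU chains.

Several ingredients have antecedents. Products of conserved quantities were used by Prosen~\cite{Prosen} and Doyon~\cite{Doyon} to bound diffusion coefficients of infinite isolated systems from below. Those bounds rely on the finite speed of propagation. They do not apply to a finite chain between thermostats, for which the long time limit is taken first. Proposition~\ref{prop:general} below is a form of the Thomson principle for non-reversible processes (see~\cite{LMS}). Bounding a current by the entropy production is the mechanism behind thermodynamic uncertainty relations~\cite{BS,DS}. Physically, the channel that we isolate is the collective motion of the chain, which carries heat as the axle of Feynman's ratchet does~\cite{PE}. Our contribution is an exact identity showing that no anharmonicity can close this channel.

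The plan is the following. Section~\ref{s:strategy} describes a class of control variates whose variance reduction is a static quantity. Section~\ref{s:chain} constructs one for atom chains and proves~\eqref{eq:main intro}. Section~\ref{s:neq} treats unequal temperatures and Section~\ref{s:optimal} optimality. The longer proofs are in the appendices.

\section{General strategy}
\label{s:strategy}

We fix the setting in Section~\ref{ss:variance}, and show in Section~\ref{ss:odd} that a parity condition makes the effect of a control variate computable.

\subsection{Asymptotic variance}
\label{ss:variance}

Let $(X_t)$ be a stationary diffusion with invariant probability measure $\pieq$. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\pieq)$, $Q_t$ for the transition semigroup on this space, and $\calL$ for its generator, with domain $D(\calL)$. We suppose that an involution of the state space preserves $\pieq$ and that its action $\Theta$ on functions satisfies
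\begin{equation}
\label{eq:reversal}
Q_t^*=\Theta Q_t\Theta.
\end{equation}
For Langevin dynamics at equilibrium, $\Theta$ reverses the momenta. A function is even if $\Theta\varphi=\varphi$ and odd if $\Theta\varphi=-\varphi$. The asymptotic variance of a centered observable is
\[
\sigma_\varphi^2=\liminf_{t\to\infty}\frac1t\,\Esp\left[\left(\int_0^t\varphi(X_s)\,\dd s\right)^2\right].
\]
The lower limit is a limit under the usual mixing conditions, but we need none of them.

\subsection{Odd control variates}
\label{ss:odd}

In general, computing $\sigma^2_{R+\calL\Phi}-\sigma_R^2$ requires the solution of the Poisson equation for $R$. This is not so when $R$ and $\calL\Phi$ are both odd.

\begin{prop}
\label{prop:general}
Let $R\in L^2(\pieq)$ be odd, and such that $R+\calL U$ is even for some $U\in D(\calL)$. Let $\Phi\in D(\calL)$ be such that $\xi=\calL\Phi$ is odd. Then $\sigma_R^2$ is finite and, for any $\alpha\in\bbR$,
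\begin{equation}
\label{eq:general}
\sigma^2_{R-\alpha\xi}=\sigma_R^2+4\alpha\langle R,\Phi\rangle-2\alpha^2\langle\xi,\Phi\rangle.
\end{equation}
\end{prop}

\begin{proof}
For $\varphi,\psi\in L^2(\pieq)$, stationarity gives
\[
C_t(\varphi,\psi):=\Esp\left[\int_0^t\varphi(X_s)\,\dd s\int_0^t\psi(X_s)\,\dd s\right]
=\int_0^t\!\!\int_0^s\big(\langle\varphi,Q_{s'}\psi\rangle+\langle\psi,Q_{s'}\varphi\rangle\big)\,\dd s'\,\dd s.
\]
By~\eqref{eq:reversal}, the two terms of the integrand are equal if $\varphi$ and $\psi$ have the same parity, and opposite if they have opposite parities. For any $\Psi\in D(\calL)$,
\[
C_t(\calL\Psi,\calL\Psi)=2\int_0^t\langle\calL\Psi,Q_s\Psi-\Psi\rangle\,\dd s=\rmO(t).
\]
Since $-R$ is the odd part of $\calL U$, we have $C_t(R,R)\leqslant C_t(\calL U,\calL U)$. Thus $C_t(\varphi,\varphi)=\rmO(t)$ for $\varphi\in\{R,\xi\}$. For these two functions, \eqref{eq:reversal} and Jensen's inequality give
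\[
\left\|\int_0^tQ_s^*\varphi\,\dd s\right\|^2=\left\|\int_0^tQ_s\varphi\,\dd s\right\|^2\leqslant C_t(\varphi,\varphi)=\rmO(t),
\]
and therefore
\[
C_t(\varphi,\xi)=2\int_0^t\langle\varphi,Q_s\Phi-\Phi\rangle\,\dd s=-2t\langle\varphi,\Phi\rangle+\rmO(\sqrt t).
\]
Expanding $C_t(R-\alpha\xi,R-\alpha\xi)$ proves~\eqref{eq:general}.
\end{proof}

The condition that $\calL\Phi$ be odd is very restrictive when the noise is degenerate. The next section shows that it can be met for chains with free ends.

\section{Conductivity of atom chains}
\label{s:chain}

\subsection{Full dynamics}

\paragraph{Equations of motion.}
We use the model of~\cite{RS}, with masses and potentials which may depend on the site. There are $N\geqslant2$ particles with momenta $p_n$ and masses $m_n>0$, and $N-1$ bonds with lengths $r_n$ and potentials $v_n$. The end particles have the same mass $m_1=m_N=m$. We write $u_n=p_n/m_n$ and $F_n=v_n'(r_n)$, with $F_0=F_N=0$. The index $b$ always runs over $\{1,N\}$, and $T_1=\TL$, $T_N=\TR$. The dynamics is
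\begin{equation}
\label{eq:dynamics}
\left\{
\begin{aligned}
\dd r_n&=(u_{n+1}-u_n)\,\dd t,\\
\dd p_n&=(F_n-F_{n-1})\,\dd t+\sum_b\delta_{nb}\left(-\gamma u_b\,\dd t+\sqrt{2\gamma T_b}\,\dd W^b_t\right),
\end{aligned}
\right.
\end{equation}
where $\gamma>0$ and $W^1,W^N$ are independent Brownian motions. The energy is $H=\sum_np_n^2/(2m_n)+\sum_nv_n(r_n)$, and the generator is $\calL=\calA+\LFD$ with
\[
\calA=\sum_{n=1}^{N-1}(u_{n+1}-u_n)\partial_{r_n}+\sum_{n=1}^N(F_n-F_{n-1})\partial_{p_n},\qquad
\LFD=\gamma\sum_b\left(T_b\partial_{p_b}^2-u_b\partial_{p_b}\right).
\]
At equilibrium, $\TL=\TR=T$, we need only the following condition.

\begin{assumption}
\label{as:eq}
Each $v_n$ is smooth and nonnegative, tends to $+\infty$ at $\pm\infty$, and satisfies
\[
\int_\bbR\left(1+r^2+v_n(r)^2+v_n'(r)^2\right)\rme^{-v_n(r)/T}\,\dd r<\infty.
\]
\end{assumption}

Up to an additive constant, this covers~\eqref{eq:fpu} for all $a,b\in\bbR$, double wells included. Since $\calL H$ is bounded from above, the dynamics does not explode. It is standard that at equilibrium the product measure $\pieq\propto\rme^{-H/T}\dd r\,\dd p$ is invariant and that~\eqref{eq:reversal} holds. By It\^o's formula, a smooth function $\Psi$ belongs to $D(\calL)$ as soon as $\Psi$, $\calL\Psi$ and the $\partial_{p_b}\Psi$ are in $L^2(\pieq)$.

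\paragraph{Heat flux and conductivity.}
The elementary fluxes are
\[
j_0=\gamma\left(\frac{\TL}m-u_1^2\right),\qquad j_n=-\frac{u_n+u_{n+1}}2F_n\quad(1\leqslant n\leqslant N-1),\qquad j_N=\gamma\left(u_N^2-\frac{\TR}m\right).
\]
With $v_0=v_N=0$, they satisfy the energy balance
\begin{equation}
\label{eq:balance}
\calL\varepsilon_n=j_{n-1}-j_n,\qquad\varepsilon_n=\frac{p_n^2}{2m_n}+\frac{v_{n-1}(r_{n-1})+v_n(r_n)}2.
\end{equation}
The observable of interest is $R=\frac1{N-1}\sum_{n=1}^{N-1}j_n$. The Green--Kubo conductivity of the open chain~\cite{KDN,RS} is
\begin{equation}
\label{eq:GK}
\kappa_N=\frac{N-1}{2T^2}\,\sigma_R^2,
\end{equation}
where the variance is computed at equilibrium. We take~\eqref{eq:GK} as a definition. The response of the steady state is treated separately in Section~\ref{s:neq}.

\subsection{Simplified dynamics and control variate}

The reference system is a harmonic dimer, that is $N=2$ and $v_1$ quadratic. Its Poisson equation for $R$ is solved by a combination of $(p_1+p_2)r_1$ and $p_2^2-p_1^2$. We regard the whole chain as such a dimer, and introduce the collective variables
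\[
P=\sum_{n=1}^Np_n,\qquad P_b=P-p_b,\qquad \ell=\sum_{n=1}^{N-1}r_n-\ell_0,
\]
where $\ell_0$ is a constant. We then set
\begin{equation}
\label{eq:Phi}
\Phi=P\ell+\frac{P_1^2-P_N^2}{2\gamma},\qquad
\xi=-\gamma(u_1+u_N)\ell-\frac{F_1P_1+F_{N-1}P_N}\gamma.
\end{equation}
The function $\xi$ is odd. Because $P$ and $\ell$ change only through the ends of the chain, the analogy with the dimer leaves no error term in the bulk.

\begin{lemma}
\label{lem:identity}
For any potentials and any temperatures, $\calL\Phi=\xi-(\TL-\TR)$.
\end{lemma}

\begin{proof}
We have $\calA P=0$ and $\calA\ell=u_N-u_1$. Since $m_1=m_N$, we also have $u_Np_1=u_1p_N$. Hence
\begin{equation}
\label{eq:LPl}
\calL(P\ell)=u_NP_1-u_1P_N-\gamma(u_1+u_N)\ell.
\end{equation}
The function $P_1$ does not depend on $p_1$, and satisfies $\partial_{p_N}P_1=1$ and $\calA P_1=-F_1$. Similarly $P_N$ does not depend on $p_N$, $\partial_{p_1}P_N=1$ and $\calA P_N=F_{N-1}$. Therefore
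\[
\calL\frac{P_1^2}{2\gamma}=-\frac{F_1P_1}\gamma+\TR-u_NP_1,\qquad
\calL\frac{P_N^2}{2\gamma}=\frac{F_{N-1}P_N}\gamma+\TL-u_1P_N.
\]
The terms $u_NP_1$ and $u_1P_N$ cancel in $\calL\Phi$.
\end{proof}

\subsection{Lower bound on the conductivity}

The bound depends on the chain only through its mass and its compliance,
\[
M=\sum_{n=1}^{N-1}m_n,\qquad\chi=\frac1T\sum_{n=1}^{N-1}\Var_{\rm eq}(r_n),\qquad\text{combined as}\qquad\Lambda_N=2\left(\frac M\gamma+\gamma\chi\right).
\]

\begin{theorem}
\label{th:eq}
Let $\TL=\TR=T$, suppose that Assumption~\ref{as:eq} holds, and choose $\ell_0$ so that $\ell$ is centered. Then $\xi=\calL\Phi$ and
\begin{equation}
\label{eq:reduction}
\sigma^2_{R-\xi/\Lambda_N}=\sigma_R^2-\frac{2T^2}{\Lambda_N},\qquad\text{so that}\qquad\kappa_N\geqslant\frac{N-1}{\Lambda_N}.
\end{equation}
In particular, \eqref{eq:main intro} holds when all the masses are equal and all the potentials are equal.
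\end{theorem}

\begin{proof}
By~\eqref{eq:balance}, there is a linear combination $U$ of the $\varepsilon_n$ such that $R+\calL U=j_0$, which is even. Both $U$ and $\Phi$ are in $D(\calL)$ by Assumption~\ref{as:eq}, and $\calL\Phi=\xi$ by Lemma~\ref{lem:identity}. Proposition~\ref{prop:general} therefore applies.

Only the odd part $P\ell$ of $\Phi$ contributes to the two scalar products in~\eqref{eq:general}. Under $\pieq$ all the variables are independent, and an integration by parts gives $\Esp[F_n]=0$ and $\Esp[F_nr_n]=T$. Thus
\[
\Esp[u_nP]=T,\qquad\Esp[P_bP]=MT,\qquad\Esp[F_n\ell]=T,\qquad\Esp[\ell^2]=\chi T.
\]
It follows that $\langle R,\Phi\rangle=-T^2$ and $\langle\xi,\Phi\rangle=-T^2\Lambda_N$. Taking $\alpha=1/\Lambda_N$ in~\eqref{eq:general} gives the equality in~\eqref{eq:reduction}. Its left hand side is nonnegative, which gives the inequality. For a homogeneous chain, $M=(N-1)m$ and $\chi=(N-1)/\hat\Omega$.
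\end{proof}

The stiffness $\hat\Omega$ is exactly the one that the harmonic fitting heuristic of~\cite{RS} selects, and the right hand side of~\eqref{eq:main intro} is the flux per unit temperature difference computed there for the fitted chain. The theorem thus says that the thermal resistance of the anharmonic chain is at most that of $N-1$ fitted dimers in series, each with its own thermostats. Equality holds for the harmonic dimer, for which $\xi=\Lambda_2R$.

\begin{remark}
If $v''\geqslant a>0$, the Brascamp--Lieb inequality~\cite{BL} gives $\Var_{\rm eq}(r_1)\leqslant T/a$, hence $\kappa_N\geqslant\gamma a/(2\gamma^2+2ma)$. For the potential~\eqref{eq:fpu} with $a>0$ and $b=0$, this bound is uniform in the length, the temperature and the anharmonicity. In general, the right hand side of~\eqref{eq:main intro} is largest for $\gamma^2=m\hat\Omega$, where it equals one quarter of the isothermal sound velocity $(\hat\Omega/m)^{1/2}$. It then has the form of the empirical minimum conductivity of solids~\cite{CWP}.
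\end{remark}

\begin{remark}
For a disordered chain, $\inf_N\kappa_N>0$ as soon as $M/N$ and $\chi/N$ are bounded. Free ends are essential for this. When the ends are tied to walls, the harmonic chain with random masses has a mean flux of order $N^{-3/2}$~\cite{AH}.
\end{remark}

\section{Chains out of equilibrium}
\label{s:neq}

We now take $\TL>\TR>0$. Section~\ref{ss:fluct} gives a general inequality and its linear response limit, and Section~\ref{ss:bounded} a bound at fixed temperatures.

\subsection{Heat flux and static fluctuations}
\label{ss:fluct}

We work under the growth and nondegeneracy conditions used for atom chains in~\cite{RS}.

\begin{assumption}
\label{as:neq}
Each $v_n$ is smooth and nonnegative. There exist $k\geqslant2$ and $a_n>0$ such that $v_n'(r)\sim a_n|r|^{k-2}r$ as $|r|\to\infty$. For each $n$ and each $r\in\bbR$, there is $i\geqslant2$ such that $v_n^{(i)}(r)\neq0$.
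\end{assumption}

This implies Assumption~\ref{as:eq} for all $T>0$, and holds for~\eqref{eq:fpu} up to an additive constant. A steady state is an invariant probability measure of~\eqref{eq:dynamics}. We show in Appendix~\ref{ap:lyapunov} that steady states exist and have finite moments of all orders. Our statements hold for every steady state, so uniqueness plays no role. By~\eqref{eq:balance}, the mean flux satisfies
\begin{equation}
\label{eq:J}
J:=\Esp_\pi[R]=\Esp_\pi[j_0]=\Esp_\pi[j_N].
\end{equation}

\begin{theorem}
\label{th:neq}
Under Assumption~\ref{as:neq}, for any $\TL>\TR>0$, any steady state $\pi$ satisfies
\begin{equation}
\label{eq:neq}
J\geqslant\frac{\TL-\TR}{\Lambda(\pi)},\qquad
\Lambda(\pi)=\frac{\Var_\pi(P_N+\gamma\ell)}{\gamma\TR}+\frac{\Var_\pi(P_1-\gamma\ell)}{\gamma\TL}.
\end{equation}
Moreover, for any $T>0$ and any choice of steady states,
\begin{equation}
\label{eq:response}
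\liminf_{\substack{(\TL,\TR)\to(T,T)\\ \TL>\TR}}\frac{(N-1)J}{\TL-\TR}\geqslant\frac{N-1}{\Lambda_N}.
\end{equation}
For a homogeneous chain, the right hand side of~\eqref{eq:response} is the constant in~\eqref{eq:main intro}.
\end{theorem}

The reason is that $\Esp_\pi[\xi]=\TL-\TR$ by Lemma~\ref{lem:identity}, although $\pi$ is unknown. A steady state in which an odd observable has a nonzero mean is irreversible. It must produce entropy, and the rate of entropy production is $J(1/\TR-1/\TL)$. Appendix~\ref{ap:neq} makes this quantitative.

Inequality~\eqref{eq:neq} gives $J\geqslant c/N$ at fixed temperatures whenever the total momentum and the total length have variances of order $N$. For a homogeneous chain one always has $\Lambda(\pi)\leqslant CN(N+\Esp_\pi[H])$, so the flux can decay faster than every power of $N$ only if the energy grows faster than every power of $N$. For the FPU chain at a fixed temperature difference, we are not able to bound the growth of the variances or of the energy.

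\subsection{Bounded anharmonic forces}
\label{ss:bounded}

The variances can be controlled when each force differs from a linear one by a bounded function. This function need not be small, and the potential need not be convex.

\begin{theorem}
\label{th:bounded}
Suppose that Assumption~\ref{as:neq} holds with $k=2$, and that
\[
\forall n,\ \forall r\in\bbR,\qquad m_n\leqslant\overline m,\qquad a_n\geqslant\underline a>0,\qquad|v_n'(r)-a_nr|\leqslant B.
\]
For any $\TL>\TR>0$ there is $c>0$, depending only on $m,\overline m,\underline a,B,\gamma,\TL,\TR$, such that any steady state satisfies
\[
J\geqslant c\,\frac{\TL-\TR}{N^2}.
\]
\end{theorem}

The proof, in Appendix~\ref{ap:bounded}, splits the fluctuations of $P$ and $\ell$ according to their frequency in time. Frequencies above $1/N$ are controlled by the velocities of the end particles. At lower frequencies the chain is close to mechanical equilibrium, which controls the forces and then the bond lengths. No bound on the energy is needed.

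\section{Optimality of the Fourier scaling}
\label{s:optimal}

The exponent of $N$ in Theorems~\ref{th:eq} and~\ref{th:neq} cannot be improved under their assumptions, even for identical bonds and masses taking three values.

\begin{theorem}
\label{th:optimal}
There exist $m_*>16$ and a sequence $(\mu_n)_{n\geqslant2}$ with values in $\{1,16,m_*\}$ with the following property. Let $v_n(r)=r^2/2$, $m_1=m_N=1$, and $m_n=\mu_n$ for $2\leqslant n\leqslant N-1$. For any $\gamma>0$ there are $c,C>0$ such that
\[
\forall N\geqslant2,\quad\forall\,\TL>\TR>0,\qquad c\leqslant\frac{(N-1)J}{\TL-\TR}\leqslant C.
\]
\end{theorem}

The sequence is constructed in Appendix~\ref{ap:optimal}. It is a succession of periodic stacks, each of which reflects one octave of frequencies. Superposing stop bands to reduce a thermal conductance is a known device, see for instance~\cite{LSF}. Here we use enough stacks to suppress all the frequencies much larger than $1/N$, so that only the collective motion of the chain is left. A proof that $\kappa_N$ diverges for the FPU chain must therefore use more than the conservation laws, for instance the homogeneity of the chain.

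\paragraph{Generalization.}
Theorem~\ref{th:eq} does not depend on the nearest-neighbor structure. Consider any translation invariant interaction, written as a smooth function $V(r_1,\dots,r_{N-1})\geqslant0$ which tends to infinity and for which $(1+|r|^2+|\nabla V|^2)\rme^{-V/T}$ is integrable. The dynamics is~\eqref{eq:dynamics} with $F_n=\partial_{r_n}V$, so Lemma~\ref{lem:identity} is unchanged. Take for $R$ the power $-u_1F_1=j_0-\calL(p_1^2/2m)$ that the first particle delivers to the others. The four averages in the proof of Theorem~\ref{th:eq} keep their values, with $\chi=\Var_{\rm eq}(\ell)/T$. Hence~\eqref{eq:reduction} also holds for long range and many-body interactions.

\appendix

\section{Existence and moments of steady states}
\label{ap:lyapunov}

The results of~\cite{RBT,Carmona,CEHR} are formulated for pinned systems. We give a direct proof of what we need for free chains, based on the high energy scaling used in those works.

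\begin{lemma}
\label{lem:moments}
Fix a chain satisfying Assumption~\ref{as:neq} and $T_*>0$. For all $\TL,\TR\in(0,T_*]$ a steady state exists. For each $q\geqslant1$, $\Esp_\pi[H^q]$ is bounded uniformly over these temperatures and over the steady states.
\end{lemma}

\begin{proof}
Constants may depend on $N$ in this proof. Let $H_\infty=\sum_np_n^2/(2m_n)+\sum_na_n|r_n|^k/k$, which is $\mathcal C^2$ and equivalent to $H$ at infinity. Let $\calA_\infty$ be the operator $\calA$ for these potentials, and $\phi_t$ its $\mathcal C^1$ flow. If $p_1$ vanishes on a time interval along this flow, then so do $r_1,p_2,r_2,\dots$ in turn. By compactness of $\Sigma=\{H_\infty=1\}$, there is $c>0$ such that $\int_0^1u_1^2\circ\phi_t\,\dd t\geqslant2c$ on $\Sigma$. The function $g=-\int_0^1(1-t)\,u_1^2\circ\phi_t\,\dd t$ satisfies
\[
\calA_\infty g=u_1^2-\int_0^1u_1^2\circ\phi_t\,\dd t.
\]
Replacing $g$ by a smooth function close to it in $\mathcal C^1$ near $\Sigma$, we keep $\calA_\infty g\leqslant u_1^2-c$ on $\Sigma$.

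Under the dilations $(r,p)\mapsto(s^{1/k}r,s^{1/2}p)$, the function $H_\infty$ has degree $1$, and $\calA_\infty$ raises degrees by $\frac12-\frac1k$. Let $G$ be the function of degree $\frac12+\frac1k\leqslant1$ equal to $g$ on $\Sigma$. It is $\mathcal C^2$ away from the origin, near which we cut it off. Since $\calA_\infty$ is tangent to $\Sigma$, we have on $\{H_\infty\geqslant1\}$
\[
\calA_\infty G\leqslant u_1^2-cH_\infty,\qquad|G|\leqslant CH_\infty,\qquad|\nabla_pG|\leqslant CH_\infty^{1/k},\qquad|\nabla_p^2G|\leqslant C.
\]
The forces in $\calA$ and $\calA_\infty$ differ by $\mathrm o(H_\infty^{1-1/k})$, so $(\calA-\calA_\infty)G=\mathrm o(H_\infty)$. Using $1/k\leqslant1/2$ and Young's inequality for the friction terms, we obtain
\[
\calL G\leqslant C(1+u_1^2+u_N^2)-\frac c2H,\qquad\text{while}\qquad\calL H\leqslant\frac{2\gamma T_*}m-\gamma(u_1^2+u_N^2).
\]
For $\epsilon>0$ small and $C_0$ large, $\calK=C_0+H+\epsilon G$ is comparable to $1+H$ and satisfies $\calL\calK\leqslant C-c'\calK$ and $|\partial_{p_b}\calK|^2\leqslant C\calK$. Hence $\calL\calK^q\leqslant C_q-c_q\calK^q$, and
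\[
\Esp_x[\calK^q(X_t)]\leqslant\rme^{-c_qt}\calK^q(x)+C_q/c_q.
\]
The Krylov--Bogoliubov argument gives a steady state. For any steady state and any $A>0$, invariance and Jensen's inequality give $\Esp_\pi[\calK^q\wedge A]\leqslant\Esp_\pi[(\rme^{-c_qt}\calK^q+C_q/c_q)\wedge A]$. Letting $t\to\infty$ and then $A\to\infty$ yields $\Esp_\pi[\calK^q]\leqslant C_q/c_q$.
\end{proof}

\section{Proofs of Theorems~\ref{th:neq} and~\ref{th:bounded}}

\subsection{Entropy production}

In this subsection $\pi$ is any probability measure with finite moments which solves $\calL^\dagger\pi=0$ in the sense of distributions, where
\[
\calL^\dagger=-\calA+\gamma\sum_b\left(T_b\partial_{p_b}^2+u_b\partial_{p_b}\right)+\frac{2\gamma}m.
\]
Steady states have these properties. We use the cutoffs $\zeta_A=\zeta(H/A)$, $A\geqslant1$, where $\zeta$ is smooth, compactly supported, with values in $[0,1]$ and equal to $1$ near $0$. Since $\calA H=0$,
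\begin{equation}
\label{eq:cutoff}
|\calL\zeta_A|+|\partial_{p_b}\zeta_A|\leqslant\frac CA\left(1+u_1^2+u_N^2\right).
\end{equation}
Testing the equation against $\zeta_A\Psi$ shows that $\Esp_\pi[\calL\Psi]=0$ for $\Psi=\varepsilon_n$ and $\Psi=P\ell$. In particular~\eqref{eq:J} holds.

With the convention $\partial_{r_0}=\partial_{r_N}=0$, we have the commutators
\begin{equation}
\label{eq:brackets}
[\partial_{p_n},\calA]=\frac{\partial_{r_{n-1}}-\partial_{r_n}}{m_n},\qquad
(\operatorname{ad}\partial_{r_n})^{i-1}\calA=v_n^{(i)}(r_n)\left(\partial_{p_n}-\partial_{p_{n+1}}\right)\quad(i\geqslant2).
\end{equation}
By Assumption~\ref{as:neq} and induction on $n$, the fields $\partial_{p_1},\partial_{p_N},\calA$ and their iterated brackets span the tangent space at every point. H\"ormander's theorem~\cite{Hormander} then states that $\calL^\dagger$ is hypoelliptic, so $\pi$ has a smooth density $\rho$. On $\{\rho>0\}$ we define
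\[
w_b=u_b+T_b\frac{\partial_{p_b}\rho}\rho.
\]
Note that $\nabla\rho=0$ wherever $\rho=0$. The next lemma is one half of the classical formula for the entropy production~\cite{EPR2,BLLO,BO}.

\begin{lemma}
\label{lem:entropy}
It holds
\[
\sum_b\frac\gamma{T_b}\Esp_\pi[w_b^2]\leqslant J\left(\frac1{\TR}-\frac1{\TL}\right).
\]
Moreover $\Esp_\pi[w_b\varphi]=\Esp_\pi[u_b\varphi]-T_b\,\partial_{p_b}\varphi$ for any affine function $\varphi$.
\end{lemma}

\begin{proof}
Let $\vartheta:(0,\infty)\to[0,1]$ be continuous with compact support. Define $\eta$ by $\eta''(s)=\vartheta(s)/s$ and $\eta(0)=\eta'(0)=0$. Then $0\leqslant\eta(s)\leqslant C_\vartheta s$ and $s\eta'(s)-\eta(s)=\int_0^s\vartheta\leqslant s$. The chain rule and $\calL^\dagger\rho=0$ give
\[
\gamma\,\eta''(\rho)\sum_bT_b(\partial_{p_b}\rho)^2=\calL^\dagger\eta(\rho)+\frac{2\gamma}m\big(\rho\,\eta'(\rho)-\eta(\rho)\big).
\]
We integrate against $\zeta_A$. The term $\int\eta(\rho)\calL\zeta_A$ tends to $0$ as $A\to\infty$ by~\eqref{eq:cutoff}. Letting $\vartheta$ increase to $1$, we find
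\[
\sum_bT_bI_b\leqslant\frac2m,\qquad I_b=\int_{\{\rho>0\}}\frac{(\partial_{p_b}\rho)^2}\rho.
\]
For affine $\varphi$, both $\varphi\rho$ and $\partial_{p_b}(\varphi\rho)$ are thus integrable. The latter has integral zero, which is the second claim. In particular $\int u_b\,\partial_{p_b}\rho=-1/m$, so that
\[
\sum_b\frac\gamma{T_b}\Esp_\pi[w_b^2]=\sum_b\left(\frac\gamma{T_b}\Esp_\pi[u_b^2]-\frac{2\gamma}m+\gamma T_bI_b\right)\leqslant\sum_b\frac\gamma{T_b}\left(\Esp_\pi[u_b^2]-\frac{T_b}m\right).
\]
By~\eqref{eq:J}, the right hand side is $-J/\TL+J/\TR$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:neq}}
\label{ap:neq}

Set $\varphi_1=P_N+\gamma\ell$ and $\varphi_N=P_1-\gamma\ell$, so that $\partial_{p_b}\varphi_b=1$. Equation~\eqref{eq:LPl} reads $\calL(P\ell)=u_N\varphi_N-u_1\varphi_1$, hence $\Esp_\pi[u_1\varphi_1]=\Esp_\pi[u_N\varphi_N]$. By Lemma~\ref{lem:entropy}, $w_b$ is centered and $\Esp_\pi[u_b\varphi_b]=T_b+\Cov_\pi(w_b,\varphi_b)$. Therefore
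\[
\TL-\TR=\Cov_\pi(w_N,\varphi_N)-\Cov_\pi(w_1,\varphi_1).
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:entropy} give
\[
(\TL-\TR)^2\leqslant\left(\sum_b\frac\gamma{T_b}\Esp_\pi[w_b^2]\right)\left(\sum_b\frac{T_b}\gamma\Var_\pi(\varphi_b)\right)\leqslant J\,(\TL-\TR)\,\Lambda(\pi),
\]
which is~\eqref{eq:neq}.

Now let $(\TL,\TR)\to(T,T)$. By Lemma~\ref{lem:moments}, the steady states are tight and their moments converge along any weakly convergent sequence. A limit point has finite moments and solves $\calL^\dagger\pi=0$ with both temperatures equal to $T$. Lemma~\ref{lem:entropy} applies to it and gives $w_1=w_N=0$. The smooth function $h=\rme^{H/T}\rho$ thus satisfies $\partial_{p_1}h=\partial_{p_N}h=0$, and the equation $\calL^\dagger\rho=0$ reduces to $\calA h=0$. Then $h$ is annihilated by all the brackets in~\eqref{eq:brackets}, so it is constant. The only limit point is therefore $\pieq$, and
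\[
\Lambda(\pi)\longrightarrow2\,\frac{MT+\gamma^2\chi T}{\gamma T}=\Lambda_N.
\]
This proves~\eqref{eq:response}.\qed

\subsection{Proof of Theorem~\ref{th:bounded}}
\label{ap:bounded}

Take $\ell_0=0$ and consider the stationary solution of~\eqref{eq:dynamics} with law $\pi$, defined for all $t\in\bbR$. For a stationary process we write $\|Y\|=\Esp[Y_t^2]^{1/2}$. The constants $C$ depend only on the parameters listed in the theorem. By~\eqref{eq:J},
\begin{equation}
\label{eq:ends}
\|u_1\|^2+\|u_N\|^2=\frac{\TL+\TR}m.
\end{equation}
In view of~\eqref{eq:neq}, it is enough to show that $\|P\|+\|\ell\|\leqslant CN$.

Fix a real even Schwartz function $f$ whose Fourier transform takes values in $[0,1]$, equals $1$ at $0$ and is supported in $[-1,1]$. Define
\[
\omega_c=\frac1{2N}\sqrt{\frac{\underline a}{\overline m}},\qquad\widetilde Y_t=\int_\bbR\omega_cf\big(\omega_c(t-s)\big)Y_s\,\dd s.
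\]
The spectral representation of stationary processes gives $\|\widetilde Y\|\leqslant\|Y\|$ and $\|\partial_t\widetilde Y\|\leqslant\omega_c\|\widetilde Y\|$.

\paragraph{High frequencies.}
The function $\psi(t)=\mathbf 1_{t>0}-\int_{-\infty}^tf$ is bounded and decays rapidly. An integration by parts gives $Y_t-\widetilde Y_t=\int_\bbR\psi(\omega_c(t-s))\,\dd Y_s$ for $Y=\ell$ and $Y=P$. Since
\[
\dd\ell=(u_N-u_1)\,\dd t,\qquad\dd P=\sum_b\left(-\gamma u_b\,\dd t+\sqrt{2\gamma T_b}\,\dd W_t^b\right),
\]
we deduce from~\eqref{eq:ends} that $\|\ell-\widetilde\ell\|+\|P-\widetilde P\|\leqslant C(\omega_c^{-1}+\omega_c^{-1/2})\leqslant CN$.

\paragraph{Low frequencies.}
Let $x=\max_n\|\widetilde u_n\|$ and $y=\max_n\|\widetilde F_n\|$, which are finite by Lemma~\ref{lem:moments}. The assumption on the forces gives $\|\widetilde r_n\|\leqslant(y+B)/\underline a$. Filtering~\eqref{eq:dynamics} and summing from the left end, we have for $1\leqslant n\leqslant N-1$
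\[
\widetilde u_{n+1}=\widetilde u_1+\sum_{i=1}^n\partial_t\widetilde r_i,\qquad
\widetilde F_n=\gamma\widetilde u_1-\sqrt{2\gamma\TL}\int_\bbR\omega_cf\big(\omega_c(t-s)\big)\dd W^1_s+\sum_{i=1}^nm_i\,\partial_t\widetilde u_i.
\]
The Wiener integral has norm $C\sqrt{\omega_c}\leqslant C$. Hence
\[
x\leqslant C+\frac{N\omega_c}{\underline a}(y+B),\qquad y\leqslant C+N\omega_c\overline m\,x.
\]
Since $N\omega_c$ does not depend on $N$ and $N^2\omega_c^2\,\overline m/\underline a=1/4$, these inequalities imply $x+y\leqslant C$. Then $\|\widetilde P\|\leqslant N\overline mx\leqslant CN$ and $\|\widetilde\ell\|\leqslant N(y+B)/\underline a\leqslant CN$.\qed

\section{Proof of Theorem~\ref{th:optimal}}
\label{ap:optimal}

The dynamics is linear. Its drift matrix is Hurwitz: without noise the energy decreases at rate $\gamma(u_1^2+u_N^2)$, and the only trajectory with $u_1\equiv0$ is zero. The steady state is thus a unique centered Gaussian measure, whose covariance is linear in $(\TL,\TR)$. It follows that $J=G_N(\TL-\TR)$ for some constant $G_N$. The lower bound follows from~\eqref{eq:response}, since $\Lambda_N\leqslant2(N-1)(m_*/\gamma+\gamma)$. For the upper bound we compute $G_N$ as the flux for $\TL=1$ and $\TR=0$.

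\paragraph{Transfer matrices.}
We use the Fourier representation of~\cite{CL}. The stationary solution is $X_t=\int_{-\infty}^th(t-s)\,\dd W^1_s$, with $h$ exponentially decaying. For a real linear observable $\varphi$, set $\hat\varphi(\omega)=\int_0^\infty\rme^{-\rmi\omega t}\varphi(h(t))\,\dd t$. Then $\Esp[\varphi\psi]=\frac1\pi\int_0^\infty\operatorname{Re}(\hat\varphi\,\overline{\hat\psi})\,\dd\omega$. The covariance is dominated by the one for $\TL=\TR=1$, so that
\begin{equation}
\label{eq:equipartition}
\frac1\pi\int_0^\infty|\hat\varphi|^2\,\dd\omega\leqslant\Var_{\rm eq}(\varphi),
\end{equation}
with the variance taken at $T=1$. The vectors $Y_n=(\hat u_n,\rmi\hat r_n)^\top$ satisfy, for $2\leqslant n\leqslant N-1$,
\[
Y_n=\mathbf B(m_n,\omega)Y_{n-1},\qquad\mathbf B(\mu,\omega)=\begin{pmatrix}1&\omega\\-\mu\omega&1-\mu\omega^2\end{pmatrix}\in\mathrm{SL}_2(\bbR).
\]
Let $\tau=-\operatorname{Re}(\hat u_1\overline{\hat r_1})$. Since $\hat u_2-\hat u_1=\rmi\omega\hat r_1$,
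\[
G_N=\Esp[j_1]=\frac1\pi\int_0^\infty\tau\,\dd\omega,\qquad\text{and}\qquad\det(Y_n,\overline{Y_n})=2\rmi\tau\quad\text{for all }n.
\]
The equation $\rmi\omega\hat u_1=\hat r_1-\gamma\hat u_1+\sqrt{2\gamma}$ gives $\tau=\sqrt{2\gamma}\operatorname{Re}\hat u_1-\gamma|\hat u_1|^2\leqslant\frac12$.

Suppose that $\mathbf D\in\mathrm{SL}_2(\bbR)$ satisfies $|\tr\mathbf D|\geqslant5/2$ and $\|\mathbf D\|\leqslant K|\tr\mathbf D|$. We claim that for any $Y\in\mathbb C^2$ and any integer $s\geqslant0$,
\begin{equation}
\label{eq:hyperbolic}
|\det(Y,\overline Y)|\leqslant C_K\,2^{-s}\,|Y|\,|\mathbf D^sY|.
\end{equation}
Indeed $\mathbf D$ has real eigenvalues $\lambda^{\pm1}$ with $|\lambda|\geqslant2$ and $|\lambda-\lambda^{-1}|\geqslant\frac35|\tr\mathbf D|$. Its spectral projectors $\Pi_\pm$ are real, of rank one, and of norm at most $\frac53(K+1)$. Thus $|\det(Y,\overline Y)|\leqslant2|\Pi_+Y||\Pi_-Y|$, and $\Pi_+Y=\lambda^{-s}\Pi_+\mathbf D^sY$.

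\paragraph{Blocking one octave.}
An $L$-cell consists of $4L$ masses equal to $1$ followed by $L$ masses equal to $16$. Let $\omega\in\mathcal I_L=[\frac\pi{12L},\frac\pi{6L}]$ and $\theta=4L\omega\in[\frac\pi3,\frac{2\pi}3]$. As $L\to\infty$, uniformly in $\theta$,
\[
\mathbf B(1,\omega)^{4L}\to\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\qquad
\mathbf B(16,\omega)^L\to\begin{pmatrix}\cos\theta&\frac14\sin\theta\\-4\sin\theta&\cos\theta\end{pmatrix}.
\]
The transfer matrix $\mathbf D_L$ of the cell is therefore bounded, and its trace tends to $2-\frac{25}4\sin^2\theta\leqslant-\frac{43}{16}$. Likewise the mean $\mathbf E_L=\frac1{4L}\sum_{n=1}^{4L}\mathbf B(1,\omega)^n$ tends to a rotation multiplied by $\frac2\theta\sin\frac\theta2\geqslant0.8$. We fix $i_0\geqslant1$ such that $|\tr\mathbf D_L|\geqslant5/2$ and $\|\mathbf E_L^{-1}\|\leqslant2$ on $\mathcal I_L$ for all $L\geqslant2^{i_0}$.

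If an $L$-cell of interior sites starts at site $n+1$, then $\mathbf E_LY_n$ is the mean of $Y_{n+1},\dots,Y_{n+4L}$. The mean velocity and the mean bond length over these sites both have equilibrium variance $1/(4L)$. By~\eqref{eq:equipartition},
\[
\int_{\mathcal I_L}|Y_n|^2\,\dd\omega\leqslant\frac{2\pi}L.
\]
Suppose that the interior of the chain contains $s+1$ consecutive $L$-cells. We apply this estimate to the first and the last of them. With~\eqref{eq:hyperbolic} and the Cauchy--Schwarz inequality, it gives
\begin{equation}
\label{eq:octave}
\int_{\mathcal I_L}|\tau|\,\dd\omega\leqslant\frac{C\,2^{-s}}L,
\end{equation}
whatever the other masses are.

\paragraph{Blocking high frequencies.}
Let $\omega_0=2^{-i_0}\pi/6$ and $m_*=9/(2\omega_0^2)>16$. For $\omega\geqslant\omega_0$, the matrix $\mathbf B(m_*,\omega)$ has norm at most $C\omega^2$, and the modulus of its trace is $m_*\omega^2-2\geqslant\frac59m_*\omega^2\geqslant\frac52$. So~\eqref{eq:hyperbolic} applies with a uniform $K$. Moreover $\int_0^\infty|Y_n|^2\,\dd\omega\leqslant2\pi$ for all $n$, by~\eqref{eq:equipartition}. If the interior of the chain contains $s$ consecutive masses $m_*$, then
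\begin{equation}
\label{eq:high}
\int_{\omega_0}^\infty|\tau|\,\dd\omega\leqslant C\,2^{-s}.
\end{equation}

\paragraph{Construction of the sequence.}
For $g\geqslant i_0$, the block of generation $g$ consists of $g$ masses $m_*$ followed, for each $i=i_0,\dots,g$, by $2(g-i)+1$ consecutive $2^i$-cells. Its length is at most
\[
g+5\cdot2^g\sum_{d\geqslant0}(2d+1)2^{-d}\leqslant31\cdot2^g.
\]
Let $(\mu_n)_{n\geqslant2}$ be the concatenation of these blocks in increasing order of $g$. The generations up to $g$ occupy at most $62\cdot2^g$ sites. For $N\geqslant2^{i_0+6}$, choose $g$ with $2^{g+6}\leqslant N<2^{g+7}$, so that generation $g$ lies in the interior of the chain. The intervals $\mathcal I_{2^i}$, $i_0\leqslant i\leqslant g$, cover $[2^{-g}\pi/12,\omega_0]$. We use $\tau\leqslant\frac12$ below this range, \eqref{eq:octave} within it and~\eqref{eq:high} above it:
\[
\pi G_N\leqslant\frac\pi{24}2^{-g}+C\sum_{i=i_0}^g2^{-i}4^{-(g-i)}+C\,2^{-g}\leqslant C'2^{-g}\leqslant\frac{C''}N.
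\]
The finitely many remaining values of $N$ only affect the constant.\qed

\end{document}
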